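\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{de}{Definition}
\newtheorem{lemma}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{corollary}[de]{Corollary}
\newtheorem{remark}[de]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtt}{d_{\mathrm{TT}}}
\newcommand{\tN}{\tilde{N}}
\newcommand{\mce}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{The Detection Boundary of Metric ANOVA for Planar Poisson Patterns,\\ with the Optimal Scaling of the Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uller, Schuhmacher and Mateu compare groups of point patterns by permutation tests based on transport-transform distances. These distances depend on a penalty $C$ for unmatched points. We determine how much can be gained by tuning it. Our setting is the metric of order 2 and two equally large groups of fixed size, consisting of Poisson patterns on the unit square with intensities $\lambda$ and $\lambda(1+\eps g)$, where $g$ is a fixed smooth function of mean zero. For $C\asymp\lambda^{-a}$, $\eps=\lambda^{-b}$ and $\lambda\to\infty$ we find a piecewise linear function $b^*$ such that Anderson's test is consistent if $b<b^*(a)$, while neither this test nor the Levene-type test is consistent if $b>b^*(a)$. The parametric exponent $1/2$ is reached only for $C\asymp\lambda^{-1/4}$. A constant penalty and a penalty at the scale of the interpoint spacing both give the exponent $1/4$. With the previously suggested penalty of order $1/\lambda$, no test based on the distances and point counts has asymptotic power above its level for any $b>0$.
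\end{abstract}

\section{Introduction}

Replicated point pattern data often consist of a few patterns with many points each. One way of testing for group differences is to treat each pattern as an element of a metric space and to work with pairwise distances only. What such a test can detect then depends on the metric and its tuning parameters.

\citet{and01} expresses the ANOVA statistic through pairwise dissimilarities and calibrates it by permutation. \citet{msm22} add a statistic $L$ of Levene type and apply both to point patterns, using the transport-transform (TT) metric of \citet{msm20}. In their simulations Anderson's statistic $F_A$ is the best of the methods compared at detecting inhomogeneity. They observe that the penalty $C$ of the metric can have a large effect on power. They use $C=0.25$ for patterns with 35 expected points, and for their data example they suggest $C=0.25\cdot35/\bar N$, where $\bar N$ is the mean number of points per pattern. The cutoff in the related test of \citet{sx08} is also chosen informally.

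\citet{shsm25} obtain sharp rates for the estimation of intensity measures in the corresponding unbalanced transport metric. For matchings without a penalty, the expected cost is known from \citet{akt84} and \citet{ast19}. Bounds on expected costs do not suffice for the testing problem. For small penalties its signal is a second difference of expected costs, which is smaller than these costs by a power of the intensity. We are not aware of earlier results on the detection boundary of TT-based tests.

In the present paper we compute the exponent of this boundary for $F_A$. We compare two groups of a fixed number of Poisson patterns on the unit square, with intensities $\lambda$ and $\lambda(1+\eps g)$, and use the metric of order~2. For penalties that are powers of $\lambda$ between $1/\lambda$ and $1$, the boundary is given, at the level of exponents, by
\begin{equation}\label{eq:informal}
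 \lambda\eps^2=\max\{w,1/w\},\qquad\text{where } w=\max\{C,\sqrt\lambda\,C^2\}.
\end{equation}
Below this boundary the $L$-test fails as well. Table~\ref{tab:overview} lists four special cases.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
\textit{choice of penalty} & \textit{order of $C$} & \textit{boundary for $\eps$}\\ \hline
constant & $1$ & $\lambda^{-1/4}$\\ \hline
optimal & $\lambda^{-1/4}$ & $\lambda^{-1/2}$\\ \hline
interpoint spacing & $\lambda^{-1/2}$ & $\lambda^{-1/4}$\\ \hline
inverse number of points & $\lambda^{-1}$ & $\lambda^{0}$\\ \hline
\end{tabular}
\caption{\label{tab:overview} Detection boundary of Anderson's test in the setting of Section~\ref{sec:main}.}
\end{table}

The length $w$ has a simple heuristic explanation. In a square of side $u$, the counts of two patterns differ by about $\sqrt\lambda\,u$. Leaving the surplus unmatched costs $C^2\sqrt\lambda\,u$. Passing it on through chains of matched pairs moves $\lambda u^2$ points by about $\lambda^{-1/2}$ each, which costs $u^2$. So transport is preferred up to the scale $\sqrt\lambda\,C^2$, which can be much longer than any single matched pair. The test works best when this scale is that of the window.

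Most of our work goes into making this picture rigorous. We adapt the strategy of \citet{aw90} and \citet{ap19} for the random field Ising model, in which the influence of a boundary condition is bounded by the surface tension of an annulus. We bound this tension by a flux of matched pairs, and the flux by an exact identity for its mean. The identity is a counterpart of the electrostatic description of matchings by \citet{clps14}. A related result is the decay of correlations and central limit theorem of \citet{kr24} for lattice matchings with independent weights of a fixed law; we need estimates that are sharp in a diverging parameter. The last step, from an exchangeable Gaussian limit of the distance matrix to trivial power, is as in the work of \citet{zs21} on high-dimensional Euclidean data. For $C\le\lambda^{-1/2}$, Formula~\eqref{eq:informal} is the familiar rate of a kernel test with bandwidth $C$; see \citet{flr13} for such tests in the Poisson setting.

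Section~\ref{sec:tests} recalls the metric and the tests, and Section~\ref{sec:main} states the results. Section~\ref{sec:cost} contains the analysis of the matching cost, which we apply to the tests in Section~\ref{sec:proofs}. Section~\ref{sec:disc} discusses the scope of the results. Standard tools and two elementary lemmas are collected in the appendix.

\section{Metric ANOVA for Point Patterns}\label{sec:tests}

\begin{de}[\citealp{msm20}]
The TT-metric of order 2 with penalty $C>0$ is defined for finite patterns $\xi,\eta\subset[0,1]^2$ by
\[
 \dtt^2(\xi,\eta)=\min_M\Big\{\sum_{(x,y)\in M}|x-y|^2+C^2\big(|\xi|+|\eta|-2|M|\big)\Big\},
\]
where $M$ ranges over the partial matchings between $\xi$ and $\eta$.
\end{de}

Let $X_1,\dots,X_{2n}$ be patterns and put $d_{ij}=\dtt(X_i,X_j)$. A \emph{split} $S$ is an unordered partition of $\{1,\dots,2n\}$ into two halves of size $n$. There are $J=\frac12\binom{2n}{n}$ splits, and $S_0$ denotes the split into the observed groups. Write $\mathcal P_1,\mathcal P_2$ for the sets of pairs within the two halves of $S$, and $\bar d_1,\bar d_2$ for the mean distances over these sets. Put
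\begin{equation}\label{eq:stats}
 \Sigma(S)=\sum_{\{i,j\}\in\mathcal P_1\cup\mathcal P_2}\lambda\, d_{ij}^2,
 \qquad
 L(S)=\frac{(\bar d_1-\bar d_2)^2}{\sum_{k=1}^2\sum_{\{i,j\}\in\mathcal P_k}(d_{ij}-\bar d_k)^2}.
\end{equation}
The factor $\lambda$ is only a normalization. Since the total sum of squares does not depend on the split, Anderson's $F_A(S)$ is a strictly decreasing function of $\Sigma(S)$. Up to a constant factor, $L(S)$ is the Levene-type statistic of \citet{msm22}.

The permutation test at level $\alpha$ rejects if at most $\alpha J$ splits give a value of the statistic that is at least as large as its value at $S_0$. Any fixed convention may be used for vanishing denominators. For identically distributed independent patterns the rejection probability is at most $\alpha$.

\section{The Detection Boundary}\label{sec:main}

Fix $n\ge3$, a level $\alpha\in[1/J,1/2]$ and a function $g\in C^1([0,1]^2)$ with $g\not\equiv0$, $\int g=0$ and $|g|\le1/2$. The patterns are independent Poisson processes on $[0,1]^2$. Under the null hypothesis all have intensity $\lambda$. Under the alternative, $X_{n+1},\dots,X_{2n}$ have intensity $\lambda(1+\eps g)$ instead. For example, $g(x)=\frac12-x_1$ is the first order version of the exponential trends simulated by \citet{msm22}. We let $\lambda\to\infty$ with
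\[
 C=C_0\lambda^{-a},\qquad\eps=\lambda^{-b}
\]
for fixed $C_0>0$ and $a,b\ge0$. Define
\[
 b^*(a)=\begin{cases}
 \frac14+a, & 0\le a\le\frac14,\\
 \frac34-a, & \frac14\le a\le\frac12,\\
 \frac12(1-a), & \frac12\le a\le1,\\
 0, & a\ge1.
 \end{cases}
\]

\begin{theo}\label{thm:main}
In this setting the following statements hold.
\begin{enumerate}
\item[(i)] If $b<b^*(a)$, the power of the $F_A$-test tends to one.
\item[(ii)] If $b>b^*(a)$, the upper limit of the power of the $L$-test is at most $\alpha$. The upper limit of the power of the $F_A$-test is at most $\alpha$ if $a\ge1/4$, and at most $\alpha+2^n/\binom{2n}{n}$ if $a<1/4$.
\end{enumerate}
\end{theo}

For small penalties the lower bound does not depend on the statistic.

\begin{theo}\label{thm:tv}
Let $a>3/4$ and $b>b^*(a)$. Allow $C$ to be any positive function of $\lambda$ and the counts $|X_1|,\dots,|X_{2n}|$ such that $\PP(C\le C_0\lambda^{-a})\to1$. Then the total variation distance between the null law and the alternative law of $\big((|X_i|)_i,(d_{ij})_{i<j}\big)$ tends to zero.
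\end{theo}

\begin{corollary}\label{cor:main}
No test of level $\alpha$ has asymptotic power above $\alpha$ if $b>1/2$. The $F_A$-test is consistent for all $b<1/2$ if and only if $a=1/4$. For the rule $C=0.25\cdot35/\bar N$ and any $b>0$, no test of level $\alpha$ based on the counts and the TT-distances has asymptotic power above $\alpha$.
\end{corollary}

\begin{remark}
The additional term in Theorem~\ref{thm:main}(ii) comes from ties in the limiting permutation distribution. It is at most $0.4$, and it is below $10^{-5}$ for the group size $n=20$ used in the power simulations of \citet{msm22}.
\end{remark}

\section{The Matching Cost at High Intensity}\label{sec:cost}

We write $\lesssim$ for inequalities that hold for large $\lambda$ up to a constant factor. Constants may depend on $g,n,a,b,C_0$ and other quantities declared to be fixed.

\subsection{Form and Basic Properties}

Dilate the window by $R=\sqrt\lambda$. Put $W=[0,R]^2$, $g_R=g(\cdot/R)$ and
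\[
 \kappa=\lambda C^2,\qquad \ell=\max\{\kappa,\sqrt\kappa\},\qquad v=\kappa^2/\ell=\kappa\min\{1,\sqrt\kappa\}.
\]
Then
\begin{equation}\label{eq:translate}
 \lambda^{2b^*(a)}\asymp R^3/\kappa\quad\text{for } a\le\tfrac14,
 \qquad
 \lambda^{2b^*(a)}\asymp R\ell\quad\text{for }\tfrac14\le a\le1.
\end{equation}
For $a>1/4$, the ratio $\ell/R$ decays like a power of $\lambda$.

A \emph{configuration} $\omega$ is a finite set of red and blue points in $W$, and $\omega_A$ is its restriction to $A\subset W$. The letter $x$ stands for a red point, $y$ for a blue point and $z$ for a point of either color. Integrals are over locations, with the colors held fixed. Let
\[
 G(\omega)=-\max_M\sum_{(x,y)\in M}(2\kappa-|x-y|^2),\qquad H(\omega)=\kappa|\omega|+G(\omega).
\]
Thus $H$ is $\lambda$ times the squared TT-distance of the two undilated patterns. Write $D_zH(\omega)=H(\omega\cup\{z\})-H(\omega)$. We use two deterministic facts.
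\begin{enumerate}
\item[(P1)] Edges of optimal matchings have length at most $\sqrt{2\kappa}$. We have $-2\kappa\le D_zG\le0$, and hence $|D_zH|\le\kappa$. Moreover, $D_zG=0$ unless $\omega$ has a point within distance $\sqrt{2\kappa}$ of $z$.
\item[(P2)] We have $D_zD_{z'}H\ge0$ if $z$ and $z'$ have the same color, and $D_zD_{z'}H\le0$ otherwise.
\end{enumerate}
The first is immediate from the definition. The second is the theorem of \citet{sha62} on substitutes and complements in the assignment problem, applied to the weights $(2\kappa-|x-y|^2)_+$.

From now on the red and blue parts $X,Y$ of $\omega$ are independent Poisson processes with intensities
\[
 \mu=1+s\eps g_R,\qquad\nu=1+t\eps g_R,\qquad s,t\in[0,1].
\]
These functions take values in $[\frac12,\frac32]$ and have gradients of order $1/R$ at most. All estimates below are uniform in $s,t$. Almost surely every subconfiguration of $\omega$ has a unique optimal matching, because the costs of different matchings are different polynomials in the coordinates. By (P1) and the Poincar\'e inequality~\eqref{eq:poincare},
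\begin{equation}\label{eq:var}
 \Var H\lesssim R^2\kappa^2,\qquad \Var G\lesssim R^2v^2.
\end{equation}
Put $h(s,t)=\EE H$ and $K(z,z')=K^{s,t}(z,z')=|\EE D_zD_{z'}H|$. The signal of Anderson's test is
\begin{equation}\label{eq:energy}
 \mce:=2h(0,1)-h(0,0)-h(1,1)=\eps^2\int_0^1\!\!\int_0^1\!\iint_{W^2}g_R(x)g_R(y)K^{s,t}(x,y)\,dx\,dy\,ds\,dt.
\end{equation}
Indeed, $h$ is symmetric, so $\mce=-\iint\partial_s\partial_th$, and we apply \eqref{eq:russo} and (P2).

A \emph{grid size} is a number $r$ with $R/r\in\mathbb N$. It divides $W$ into \emph{$r$-squares}. For such a square $B$, let $B^{(k)}$ be the union of the $r$-squares of $W$ whose row and column indices differ from those of $B$ by at most $k$. There is a smooth \emph{cutoff} $\zeta\colon W\to[0,1]$ that equals one on $B^{(k)}$, vanishes outside $B^{(k+1)}$, has zero normal derivative on $\partial W$, and satisfies $|\nabla^j\zeta|\lesssim r^{-j}$ for $j\le3$. To obtain it, multiply two one-dimensional cutoffs whose derivatives vanish at the grid points. In particular,
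\begin{equation}\label{eq:div}
 |\dive(\mu\nabla\zeta)|+|\dive(\nu\nabla\zeta)|\lesssim r^{-2}.
\end{equation}

\subsection{Response to Added Points}

For $z$ in an $r$-square $Q$, let $\osc_r(z)$ be the maximum of $|D_zH(\omega')-D_zH(\omega'')|$ over all subconfigurations $\omega',\omega''$ of $\omega$ that contain $\omega_{Q^{(3)}}$.

\begin{theo}\label{thm:response}
\begin{enumerate}
\item[(a)] For every grid size $r\ge\sqrt{2\kappa}$, every $r$-square $Q$ and either color,
\[
 \int_Q\EE\big[\osc_r(z)\,\big|\,\omega_{W\setminus Q^{(3)}}\big]\,dz\lesssim r\kappa^2.
\]
\item[(b)] For any two colors and all $u>0$,
\[
 \iint_{|z-z'|>u}K(z,z')\,dz\,dz'\lesssim R^2\kappa^2\min\{1,\ell/u\}.
\]
\item[(c)] If $a>1/4$ and $\kappa\eps$ is bounded, then for every fixed square $U\subset[0,1]^2$,
\[
 \iint_{x\in RU,\ |x-y|\le\ell}K(x,y)\,dx\,dy\ge R^2\kappa^2\lambda^{-o(1)}.
\]
\end{enumerate}
\end{theo}

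\begin{corollary}\label{cor:signal}
Let $a>1/4$. Then $|\mce|\lesssim Rv\cdot\eps^2R\ell$ and
\begin{equation}\label{eq:means}
 |h(s,t)-h(0,0)|\lesssim R\kappa\big(\eps\sqrt{R\ell}+\eps^2R\ell\big).
\end{equation}
If $\kappa\eps$ is bounded, then also $\mce\ge Rv\cdot\eps^2R\ell\,\lambda^{-o(1)}$.
\end{corollary}

The proofs use two lemmas about the \emph{flux}
\[
 \Phi_\zeta(\omega)=\sum_{(x,y)\in M}\big(\zeta(x)-\zeta(y)\big),
\]
where $M$ is the optimal matching of $\omega$. Partition $W$ into an inner set $I$, an intermediate set $A$ and an outer set $O$. For $\iota\subset\omega_I$ and $o\subset\omega_O$ write $H(\iota,o)=H(\iota\cup\omega_A\cup o)$. Define the \emph{tension}
\[
 T=\max_{\iota,\iota'\subset\omega_I,\ o,o'\subset\omega_O}\big|H(\iota,o)-H(\iota',o)-H(\iota,o')+H(\iota',o')\big|.
\]
Let $\iota^+,o^+$ be the red parts and $\iota^-,o^-$ the blue parts of $\omega_I,\omega_O$.

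\begin{lemma}\label{lem:switch}
Let $\zeta\colon W\to[0,1]$ equal one on $I$ and zero on $O$. Put $\omega'=\iota^+\cup\omega_A\cup o^-$ and $\omega''=\iota^-\cup\omega_A\cup o^+$. Then almost surely
\[
 T\le4\kappa\big(\Phi_\zeta(\omega')-\Phi_\zeta(\omega'')\big).
\]
\end{lemma}

\begin{proof}
Let $\Gamma(\iota,o)=H(\iota,o)-H(\iota^-,o)-H(\iota,o^-)+H(\iota^-,o^-)$. By (P2), $\Gamma$ does not decrease when a red point is added to, or a blue point is removed from, either argument. Hence $0\le\Gamma\le\Gamma(\iota^+,o^+)$. Since $\Gamma$ and $H$ have the same mixed differences, $T\le2\Gamma(\iota^+,o^+)$.

Let $M',M''$ be the optimal matchings of $\omega',\omega''$. Direct the edges of $M'\setminus M''$ from red to blue and those of $M''\setminus M'$ from blue to red. They form disjoint directed paths and cycles. Points in $I$ have no incoming edge, and points in $O$ have no outgoing edge. A component with all its points in $A$ could be exchanged between $M'$ and $M''$ without changing the sum of the two costs, contrary to uniqueness. So every component is a path that starts in $I$ or ends in $O$. If $k$ of the paths do both, then
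\[
 \Phi_\zeta(\omega')-\Phi_\zeta(\omega'')=\sum_{\text{paths}}\big(\zeta(\text{start})-\zeta(\text{end})\big)\ge k.
\]
Delete the last edge of each of these $k$ paths, which raises the sum of the costs by at most $2\kappa k$. Then exchange the two matchings along all paths that start in $I$. The results are matchings of $\iota^-\cup\omega_A\cup o^-$ and $\iota^+\cup\omega_A\cup o^+$. The exchange preserves the edges used and the total number of points, hence the sum of the costs. Thus $\Gamma(\iota^+,o^+)\le2\kappa k$.
\end{proof}

\begin{lemma}\label{lem:ohm}
Let $\zeta$ be a cutoff with $\nabla\zeta=0$ outside $A$. Let $\omega'$ consist of $Y_A$ and a fixed configuration of distinct points, and let $M$ be an optimal matching of $\omega'$. Then
\[
 \EE\sum_{(x,y)\in M,\ y\in Y_A}\nabla\zeta(y)\cdot(x-y)=\frac12\int_W\dive(\nu\nabla\zeta)(y)\;\EE D_yH(\omega')\,dy.
\]
The same holds with the colors, and $\mu$ and $\nu$, interchanged.
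\end{lemma}

\begin{proof}
The function
\[
 y\mapsto D_yH(\omega')=\min\Big\{\kappa,\ \min_{x\in\omega'\text{ red}}\big(|x-y|^2+H(\omega'\setminus\{x\})-H(\omega')\big)\Big\}
\]
is Lipschitz on $W$. For almost every $y$ exactly one term attains the minimum. The gradient is then $2(y-x)$ if $y$ is matched to $x$ in $\omega'\cup\{y\}$, and zero if $y$ is unmatched. By the Mecke formula, the left-hand side equals $-\frac12\EE\int_W\nu\nabla\zeta\cdot\nabla_yD_yH(\omega')\,dy$. Integrate by parts. There is no boundary term because the normal derivative of $\zeta$ vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
Let $r\ge\sqrt{2\kappa}$ be a grid size, $B$ an $r$-square and $k\in\{1,3\}$. Take $I=B$ and $O=W\setminus B^{(2k+1)}$, and denote the tension by $T_k(B)$. Let $\zeta$ be the cutoff whose gradient lives on the ring $B^{(k+1)}\setminus B^{(k)}$. For an edge of length at most $\sqrt{2\kappa}$, the trapezoidal rule gives
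\[
 \zeta(x)-\zeta(y)=\tfrac12\big(\nabla\zeta(x)+\nabla\zeta(y)\big)\cdot(x-y)+O(\kappa^{3/2}r^{-3}).
\]
Only edges that meet the ring contribute. They have both ends in $A$, so there are at most $|\omega_A|$ of them, and $\EE|\omega_A|\lesssim r^2$. We apply Lemma~\ref{lem:switch} and then Lemma~\ref{lem:ohm} for both colors, conditionally on all other points. With \eqref{eq:div} this yields
\begin{equation}\label{eq:tension}
 \EE[T_k(B)\mid\omega_{I\cup O}]\lesssim\frac{\kappa}{r^2}\sum_{\text{colors}}\int_{B^{(k+1)}\setminus B^{(k)}}\EE\big[\,|D_zH(\omega')-D_zH(\omega'')|\,\big|\,\omega_{I\cup O}\big]\,dz+\frac{\kappa^{5/2}}{r}.
\end{equation}

(a) Take $B=Q$ and $k=1$. By (P1), the right-hand side of \eqref{eq:tension} is $\lesssim\kappa^2$. Put
\[
 \Psi=H(\omega_Q,o^+)-H(\omega_Q,o^-),\qquad\Psi_0=H(\emptyset,o^+)-H(\emptyset,o^-).
\]
By (P2), $\osc_r(z)$ equals $D_z\Psi$ for red $z\in Q$ and $-D_z\Psi$ for blue $z\in Q$. Let $\tN$ be the centered number of points of the color of $z$ in $Q$. It is independent of $(\Psi_0,\omega_O)$, and $|\Psi-\Psi_0|\le T_1(Q)$. The covariance identity \eqref{eq:cov} therefore gives
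\[
 \int_Q\EE[\osc_r(z)\mid\omega_O]\,dz\le2\,\big|\EE[\tN(\Psi-\Psi_0)\mid\omega_O]\big|\lesssim\kappa^2\,\EE|\tN|\lesssim r\kappa^2.
\]

(b) Now take $k=3$. Every $r$-square $Q$ in the ring satisfies $Q^{(3)}\subset A$. Hence the difference in \eqref{eq:tension} is at most $\osc_r(z)$, and (a) gives the improved bound
\[
 \EE[T_3(B)\mid\omega_{I\cup O}]\lesssim(\kappa^3+\kappa^{5/2})/r\lesssim\kappa^2\ell/r.
\]
Let $B'$ be an $r$-square outside $B^{(7)}$, and let $\tN,\tN'$ be the centered counts of the two given colors in $B,B'$. By (P2) and two applications of \eqref{eq:cov},
\[
 \int_B\int_{B'}K\le4\,|\EE[\tN\tN'H]|\le4\,\EE\big[|\tN\tN'|\,T_3(B)\big]\lesssim r\kappa^2\ell.
\]
In the second step we replaced $H$ by its mixed difference under deletion of $\omega_B$ and $\omega_{B'}$. The three added terms have zero expectation against $\tN\tN'$.

For $48\ell\le u\le\sqrt2R$, choose a grid size $r\in[u/24,u/12]$. The pairs with $u<|z-z'|\le2u$ are covered by $O(R^2/r^2)$ such products $B\times B'$, so they contribute $\lesssim R^2\kappa^2\ell/u$. Summing over dyadic multiples of $u$ proves (b) for $u\ge48\ell$. For the remaining pairs, fix $z$ and let $\tN$ be the centered count of the color of $z'$ within distance $48\ell$ of $z$. Then
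\[
 \int_{|z'-z|\le48\ell}K(z,z')\,dz'\le2\,|\EE[\tN D_zH]|\le2\kappa\,\EE|\tN|\lesssim\kappa\min\{\ell,\ell^2\}=\kappa^2.
\]

(c) If $a\ge1/2$, then $\kappa$ is bounded. With probability bounded away from zero, $\omega$ has no point within distance $\sqrt{2\kappa}$ of $x$ or $y$, and then $-D_xD_yH=(2\kappa-|x-y|^2)_+$. By (P2), $K(x,y)\gtrsim\kappa$ for $|x-y|\le\sqrt\kappa$, which suffices.

Let $1/4<a<1/2$, so that $\ell=\kappa\le R$ for large $\lambda$. Fix $\delta\in(0,\frac12-a)$ and a grid size $r\asymp\kappa\lambda^{-\delta}$. Then $\sqrt{2\kappa}\le r\le\ell/3$ for large $\lambda$. For an $r$-square $B$ let $\zeta_B$ be the cutoff that equals one on $B$ and vanishes outside $B^{(1)}$. Write
\begin{equation}\label{eq:balance}
 \sum_{x\in X}\zeta_B(x)-\sum_{y\in Y}\zeta_B(y)=\sum_{(x,y)\in M}\nabla\zeta_B(y)\cdot(x-y)+e_B.
\end{equation}
The error $e_B$ comes from unmatched points and from Taylor remainders. There are at most $H/\kappa$ unmatched points, and the squared edge lengths sum to at most $H$. Each point or edge affects a bounded number of squares. Thus $\sum_B|e_B|\lesssim H/\kappa+H/r^2\lesssim H/\kappa$.

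Multiply \eqref{eq:balance} by the centered number $\tN_B$ of red points in $B$ and take expectations. The left-hand side gives $\int_B\mu\ge r^2/2$. By Lemma~\ref{lem:ohm} conditionally on $X$, followed by \eqref{eq:cov} and \eqref{eq:div}, the sum on the right gives $O(r^{-2}\int_B\int_{B^{(1)}}K)$. Summation over $B\subset RU$ yields
\[
 R^2\lesssim r^{-2}\iint_{x\in RU,\ |x-y|\le\ell}K(x,y)\,dx\,dy+\kappa^{-1}\,\big\|\max_B|\tN_B|\big\|_2\,\|H\|_2.
\]
There are at most $\lambda$ squares and $\EE\exp(|\tN_B|/r)\lesssim1$, so the first norm is $\lesssim r\log\lambda$. By Lemma~\ref{lem:mean}(b) and \eqref{eq:var}, the second is $\lesssim R^2\log\lambda$. The last term is therefore $O(R^2\lambda^{-\delta}\log^2\lambda)=o(R^2)$. It follows that the double integral is $\gtrsim R^2r^2\asymp R^2\kappa^2\lambda^{-2\delta}$, and $\delta$ is arbitrarily small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signal}]
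Note that $Rv\cdot R\ell=R^2\kappa^2$. Part (b) gives $\iint K\lesssim R^2\kappa^2$, and with \eqref{eq:energy} the upper bound for $|\mce|$. For the lower bound use
\[
 g_R(x)g_R(y)\ge g_R(x)^2-O(|x-y|/R).
\]
Apply (c) to a square $U$ on which $g^2$ is bounded away from zero. The error is negligible, because integrating (b) over $u$ gives $\iint|x-y|K/R\lesssim R^2\kappa^2(\ell/R)\log\lambda$.

By \eqref{eq:russo} and (b), all second derivatives of $h$ are $O(\eps^2R^2\kappa^2)$. Both first derivatives at $(0,0)$ equal $\eps\int g_R\,\EE D_xH\,dx$, computed with $\mu=\nu=1$. Take a grid size $r\asymp\sqrt{\kappa R}$. For all squares $Q$ at distance at least $3r$ from $\partial W$, the number $c_r=r^{-2}\int_Q\EE D_xH(\omega_{Q^{(3)}})\,dx$ is the same, and $|c_r|\le\kappa$. By (a) and the Lipschitz property of $g$,
\[
 \int_Qg_R\,\EE D_xH\,dx=c_r\int_Qg_R+O(r\kappa^2+\kappa r^3/R).
\]
The other squares have total area $O(Rr)$. Since $\int g_R=0$, we obtain
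\[
 \Big|\int_Wg_R\,\EE D_xH\,dx\Big|\lesssim R^2\kappa^2/r+\kappa Rr\lesssim R\kappa\sqrt{R\kappa}.
\]
Taylor's formula and $\kappa\le\ell$ give \eqref{eq:means}.
\end{proof}

\subsection{Limit Distribution}

Let $H_{ij}=\lambda d_{ij}^2$ and $G_{ij}=H_{ij}-\kappa(|X_i|+|X_j|)$. A subscript $0$ on expectations and variances refers to the null hypothesis. Under this hypothesis we have the Hoeffding decomposition
\[
 H_{ij}=h(0,0)+f(X_i)+f(X_j)+q(X_i,X_j)
\]
into uncorrelated terms. Put $\gamma^2=\Var_0f(X_1)$ and $\sigma^2=\Var_0q(X_1,X_2)$. The array $(H_{ij})$ then has the same covariances as
\begin{equation}\label{eq:array}
 \gamma(Z_i+Z_j)+\sigma Z_{ij},
\end{equation}
where, here and below, the $Z_i$ and $Z_{ij}$ are independent standard normal variables. Set $V=(H_{ij})_{i<j}$ if $a\le1/2$ and $V=(G_{ij})_{i<j}$ if $a>1/2$.

\begin{theo}\label{thm:clt}
Let $1/4<a\le3/4$ and $b>b^*(a)$. Then $\sigma\ge Rv\lambda^{-o(1)}$. Under either hypothesis, and for any deterministic vectors $\theta=\theta_\lambda$ with $|\theta|\le\lambda^{o(1)}/(Rv)$,
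\[
 \EE\exp\big(\mathrm i\,\theta\cdot(V-\EE V)\big)-\exp\big(-\tfrac12\Var_0(\theta\cdot V)\big)\longrightarrow0.
\]
\end{theo}

\begin{proof}
By \eqref{eq:translate}, $\kappa\eps\lesssim\sqrt{\ell/R}$, so Theorem~\ref{thm:response}(c) applies. For $\mu=\nu=1$ let $\Xi$ be the double integral of $\mathbf 1\{|x-y|\le\ell\}$ with respect to the compensated red and blue processes. Then $\EE\,\Xi^2\le\pi R^2\ell^2$ and $\EE[\Xi\mid X]=\EE[\Xi\mid Y]=0$. By \eqref{eq:cov} and (P2),
\[
 \iint_{|x-y|\le\ell}K=|\EE[H\Xi]|=|\EE[q\,\Xi]|\le\sqrt\pi\,\sigma R\ell.
\]
This proves the bound for $\sigma$.

Fix a small $\delta>0$. Choose grid sizes $r\asymp\max\{1,\kappa\}\lambda^\delta$ and $\rho\asymp\max\{1,\kappa\}\lambda^{2\delta}$ with $\rho/r\in\mathbb N$. For a $\rho$-square $B$, let $V_B$ be the vector $V$ computed from the points in $B$ alone. Adding a point $z\in B$ changes a coordinate of $V-\sum_BV_B$ by $D_zH(\omega)-D_zH(\omega_B)$, where $\omega$ is the relevant pair of patterns. If $z$ lies in an $r$-square $Q$ with $Q^{(3)}\subset B$, the square of this change is at most $2\kappa\osc_r(z)$. The other locations make up a fraction $O(r/\rho)$ of $W$, and there the mean square is $O(v^2)$ by (P1). By \eqref{eq:poincare} and Theorem~\ref{thm:response}(a), each coordinate of $V-\sum_BV_B$ has variance
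\[
 \lesssim R^2\big(\kappa^3/r+v^2r/\rho\big)\lesssim(Rv)^2\lambda^{-\delta}
\]
under either hypothesis. The coordinates of $V$ and of $\sum_BV_B$ have variances $O(R^2v^2)$. So we may replace $V$ by $\sum_BV_B$ in both terms of the assertion.

The $V_B$ are independent. We claim that for small enough $\delta$,
\begin{equation}\label{eq:blocks}
 \sum_B\EE|V_B-\EE V_B|^4\lesssim(Rv)^4\lambda^{-\delta},
 \qquad
 \sum_B\|\Cov V_B-\Cov_0V_B\|\lesssim(Rv)^2\lambda^{-\delta}.
\end{equation}
Let $\Lambda_B$ be the likelihood ratio of the alternative to the null hypothesis for the points in $B$.

If $a\le1/2$, then $v\asymp\kappa\gtrsim1$. Applying \eqref{eq:poincare} to a centered coordinate and then to its square gives $\EE|V_B-\EE V_B|^4\lesssim(\kappa\rho)^4$. Hence the first sum is $\lesssim(Rv)^4(\rho/R)^2$. For small $\delta$, both $\rho/R$ and $\eps\rho\lesssim\lambda^{2\delta}\sqrt{\ell/R}$ are $O(\lambda^{-\delta})$. By \eqref{eq:chisq}, $\EE_0(\Lambda_B-1)^2\lesssim(\eps\rho)^2$. The Cauchy--Schwarz inequality, applied to the first and second moments of $V_B-\EE_0V_B$, bounds each term of the second sum by $O((\kappa\rho)^2\eps\rho)$. This proves \eqref{eq:blocks} in this case.

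If $a>1/2$, then $v^2=\kappa^3$ for large $\lambda$ and $\rho\asymp\lambda^{2\delta}$. Let $N$ be the number of points of all patterns in $B$. We have $|V_B|\lesssim\kappa N$, and $V_B=0$ unless two of these points are within distance $\sqrt{2\kappa}$. Given $N$, this event has probability $O(\kappa N^2)$. Also $|\log\Lambda_B|\lesssim\eps(N+\rho^2)$, and $\eps\rho^2\to0$ for small $\delta$. Since $N$ is Poisson with mean $O(\rho^2)$, we get
\[
 \EE|V_B|^4\lesssim\kappa^5\rho^{12},\qquad|\EE V_B|^2\lesssim\kappa^4\rho^{12},\qquad\EE_0\big[|V_B|^2|\Lambda_B-1|\big]\lesssim\kappa^3\eps\rho^{10},
\]
the first two under either hypothesis. There are at most $R^2$ squares. So the two sums are $\lesssim(Rv)^4\rho^{12}/(R^2\kappa)$ and $\lesssim(Rv)^2(\kappa+\eps)\rho^{12}$. As $\kappa$, $\eps$ and $1/(R^2\kappa)$ decay like powers of $\lambda$, \eqref{eq:blocks} follows.

Finally put $\xi_B=\theta\cdot(V_B-\EE V_B)$. Replacing the $\xi_B$ one at a time by centered normal variables of the same variance changes $\EE\exp(\mathrm i\sum\xi_B)$ by
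\[
 \lesssim\sum_B\EE|\xi_B|^3\le\Big(\sum_B\EE\xi_B^2\Big)^{1/2}\Big(\sum_B\EE\xi_B^4\Big)^{1/2}\le\lambda^{o(1)-\delta/2}.
\]
By the second bound in \eqref{eq:blocks}, $\sum_B\EE\xi_B^2$ differs from its null value by $o(1)$.
\end{proof}

\section{Power of the Permutation Tests}\label{sec:proofs}

In every split each index belongs to $n-1$ within-group pairs. Therefore the differences $\Sigma(S)-\Sigma(S_0)$ do not change when terms of the form $c_i+c_j$ are added to $H_{ij}$. In particular they can be computed from the $G_{ij}$. Under the alternative, $\EE H_{ij}$ is of this additive form plus $\mce/2$ for pairs from different groups. If $S$ arises from $S_0$ by exchanging $k$ patterns of each group, we obtain with \eqref{eq:var}
\begin{equation}\label{eq:snr}
 \EE\big(\Sigma(S)-\Sigma(S_0)\big)=k(n-k)\,\mce,\qquad\Var\big(\Sigma(S)-\Sigma(S_0)\big)\lesssim(Rv)^2.
\end{equation}

\subsection{Above the Boundary}

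\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
It suffices to show $\mce/(Rv)\to\infty$. Then by \eqref{eq:snr}, $S_0$ is the unique minimizer of $\Sigma$ with probability tending to one, and the test rejects because $\alpha J\ge1$.

If $a>1/4$ and $\kappa\eps$ is bounded, the claim follows from Corollary~\ref{cor:signal} and \eqref{eq:translate}. In the remaining cases $\kappa\to\infty$, so $v=\kappa$, and Lemma~\ref{lem:mean} gives
\[
 h(0,1)\gtrsim\eps R^2\min\{\kappa,\eps R^2\},\qquad h(0,0)+h(1,1)\lesssim R^2\log\lambda+\kappa R.
\]
If $a>1/4$ and $\kappa\eps$ is unbounded, it grows like a power of $\lambda$. Since $\kappa\le R$, we have $\eps R^2\ge\kappa$, and so $\mce\gtrsim\kappa\eps R^2\gg\kappa R$. If $a\le1/4$, then $\kappa\gtrsim R$, and $h(0,0)+h(1,1)\lesssim\kappa R\log\lambda$. On the other hand $h(0,1)/(\kappa R)\gtrsim\min\{\eps R,\eps^2R^3/\kappa\}$, which grows like a power of $\lambda$ because $b<b^*(a)\le1/2$.
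\end{proof}

\subsection{Below the Boundary}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We work on the unit square. The counts $N_i=|X_i|$ have the same joint law under both hypotheses. Condition on them, assuming $N_i\le2\lambda$ and $C\le C_0\lambda^{-a}$. The points are then independent, with densities $p_i\in\{1,1+\eps g\}$, which we extend by zero.

Call two points from different patterns \emph{close} if their distance is at most $\sqrt2C$. Let $\Pi$ be the point process that records the two pattern indices and the distance of each close pair. The probability that two close pairs share a point is $O(\lambda^3C^4)=o(1)$. If no two do, then
\[
 d_{ij}^2=C^2(N_i+N_j)-\sum_{(i,j,u)\in\Pi}(2C^2-u^2).
\]
So it is enough to compare the two laws of $\Pi$.

Partition $[0,\sqrt2C]$ into finitely many intervals. For each pair of points from different patterns and each interval, take the indicator that their distance falls in that interval. Let two indicators be neighbors if they involve a common point. The Poisson approximation bound~\eqref{eq:agg} is then $O(\lambda^3C^4)$, whatever the partition. Refining the partition dyadically shows that, under either hypothesis, $\Pi$ is within $o(1)$ in total variation of a Poisson process with the same intensity measure.

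For given $(i,j)$, this measure is the image under $u\mapsto|u|$ of
\[
 N_iN_j\,\mathbf 1\{|u|\le\sqrt2C\}\Big(\int p_i(x)p_j(x+u)\,dx\Big)\,du.
\]
Its mass is $O(\lambda^2C^2)$. Since $\int g=0$, the ratio of its two versions is $1+O(\eps^2+C)$. By \eqref{eq:chisq}, the total variation distance of the two Poisson laws tends to zero, because $\lambda^2C^2(\eps^4+C^2)\to0$. All bounds are uniform in the counts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $a>3/4$ the assertion follows from Theorem~\ref{thm:tv}. For $a=1/4$ we have $\lambda\eps^2\to0$, so by \eqref{eq:chisq} even the laws of the full data merge in total variation.

In the other cases we use the following observation. Suppose that the $J$ values of a statistic converge jointly in law, after a common increasing affine transformation. Suppose also that the ordering of the limits has no ties and that its law is invariant under relabeling of the patterns. Then the rank of $S_0$ is asymptotically uniform, and the power tends to $\lfloor\alpha J\rfloor/J\le\alpha$.

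\medskip\noindent
\emph{The $F_A$-test for $1/4<a\le3/4$.} By \eqref{eq:translate}, $\eps^2R\ell$ decays like a power of $\lambda$. Corollary~\ref{cor:signal} and Theorem~\ref{thm:clt} give $\mce/\sigma\to0$. The additive part of \eqref{eq:array} cancels in the differences $\Sigma(S)-\Sigma(S_0)$. By \eqref{eq:snr} and Theorem~\ref{thm:clt}, these differences divided by $\sigma$ converge jointly to the same differences computed from the array $(Z_{ij})$. Different splits have different sets of within-group pairs, so there are no ties.

\medskip\noindent
\emph{The $L$-test for $1/4<a\le3/4$.} Put $m=h(0,0)$ and $\tau^2=\Var_0H_{12}=2\gamma^2+\sigma^2$. If $a\le1/2$, Theorem~\ref{thm:clt} shows that $\tau\ge R\kappa\lambda^{-o(1)}$. It also shows that every sequence $\lambda\to\infty$ has a subsequence along which
\begin{equation}\label{eq:limit}
 \big((H_{ij}-\EE H_{ij})/\tau\big)_{i<j}\stackrel{\mathcal D}{\longrightarrow}\big(\gamma_0(Z_i+Z_j)+\sigma_0Z_{ij}\big)_{i<j},\qquad2\gamma_0^2+\sigma_0^2=1.
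\end{equation}
If $a>1/2$, both statements hold with $\sigma_0=0$, because $\Var G_{ij}=o(R^2\kappa^2)$ and the counts are independent Poisson variables with mean $R^2$.

By \eqref{eq:means} we may replace $\EE H_{ij}$ by $m$ in \eqref{eq:limit}. Each red point without a blue point within distance one contributes at least $\min\{1,\kappa\}$ to $H$. Hence $m\gtrsim R^2\min\{1,\kappa\}$, and $\tau/m\to0$ by \eqref{eq:var}. So the array $2\sqrt m\,(\sqrt{H_{ij}}-\sqrt m)/\tau$ has the limit \eqref{eq:limit} too. This array is an affine transform of $(d_{ij})$ and gives the same values of $L$. Lemma~\ref{lem:ties}(a) and the continuous mapping theorem complete this case.

\medskip\noindent
\emph{Both tests for $a<1/4$.} By Lemma~\ref{lem:mean}(a) and \eqref{eq:translate},
\[
 \EE\,\Big|\frac{H_{ij}}{\kappa R}-\frac{\big||X_i|-|X_j|\big|}{R}\Big|\lesssim\frac{R\log\lambda}{\kappa}+\frac{\eps^2R^3}{\kappa}\longrightarrow0.
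\]
Thus $(H_{ij}/(\kappa R))$ converges in law to $(|Z_i-Z_j|)$. For the $L$-test, apply Lemma~\ref{lem:ties}(a).

If the $F_A$-test rejects, at most $\alpha J-1$ splits have a value of $\Sigma$ strictly below $\Sigma(S_0)$. This is a closed condition on the vector of values. In the limit, by Lemma~\ref{lem:ties}(b), at most $\alpha J-1+2^{n-1}$ splits can satisfy it in place of $S_0$. By exchangeability and the portmanteau theorem, the upper limit of the power is at most $\alpha+2^{n-1}/J$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first statement follows from \eqref{eq:chisq}. The second follows from Theorem~\ref{thm:main}, since $b^*$ attains the value $1/2$ only at $a=1/4$ and the bounds in part (ii) are below one. The third is Theorem~\ref{thm:tv} with $a=1$, since $\bar N/\lambda\to1$ in probability.
\end{proof}

\section{Conclusions and Discussion}\label{sec:disc}

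For a fixed smooth trend, tuning the penalty can bring Anderson ANOVA up to the best exponent that any test can achieve. Among powers of $\lambda$, this happens only at $C\asymp\lambda^{-1/4}$. With larger penalties the distances are dominated by differences in the counts. With smaller penalties the matching responds to a surplus of points only locally, and the trend has to compete with noise from many nearly independent regions. The same exponent separates two limit laws. The proof of Theorem~\ref{thm:main}(ii), read under the null hypothesis, shows that the suitably normalized squared TT-distance is asymptotically half-normal for $a<1/4$ and normal for $1/4<a\le3/4$.

We determine exponents only. We say nothing about $b=b^*(a)$ or the best constant $C_0$, so the results do not call into question the particular penalties used by \citet{msm22} at moderate intensities. For the $L$-test we prove only the lower bound. For $a\le3/4$ the lower bounds concern the two given statistics, and other functions of the distance matrix may do better. Growing group sizes and alternatives with point interaction are not covered, and for the latter a different penalty may well be preferable.

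\appendix

\section{Auxiliary Results}

Let $\omega$ be a Poisson process with finite intensity measure $\pi$, and let $\Psi$ be a functional bounded by a polynomial in $|\omega|$. The following facts can be found in Chapters 4, 18 and 19 of \citet{lp17}. The Mecke formula states that $\EE\sum_{z\in\omega}\varphi(z,\omega)=\int\EE\varphi(z,\omega\cup\{z\})\,\pi(dz)$ for integrable $\varphi$. For the centered count $\tN$ in a set $B$ it gives
\begin{equation}\label{eq:cov}
 \EE[\tN\Psi]=\int_B\EE D_z\Psi\,\pi(dz),
\end{equation}
and likewise for compensated integrals of bounded functions. The Poincar\'e inequality is
\begin{equation}\label{eq:poincare}
 \Var\Psi\le\int\EE(D_z\Psi)^2\,\pi(dz).
\end{equation}
If the intensity measure is $(1+s\varphi)\pi$, where $\varphi$ is bounded and $1+s\varphi$ is bounded away from zero, then
\begin{equation}\label{eq:russo}
 \frac{d}{ds}\EE_s\Psi=\int\varphi(z)\,\EE_sD_z\Psi\,\pi(dz).
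\end{equation}
The likelihood ratio for $(1+\varphi)\pi$ against $\pi$ is $\Lambda=e^{-\int\varphi\,d\pi}\prod_{z\in\omega}(1+\varphi(z))$, and a direct computation gives
\begin{equation}\label{eq:chisq}
 \EE(\Lambda-1)^2=\exp\Big(\int\varphi^2\,d\pi\Big)-1.
\end{equation}

We also use Theorem 2 of \citet{agg89}. Let $(I_k)$ be finitely many indicators with neighborhoods $\mathcal N_k\ni k$ such that $I_k$ is independent of $(I_l)_{l\notin\mathcal N_k}$. The total variation distance between $(I_k)$ and a vector of independent Poisson variables with the same means is at most
\begin{equation}\label{eq:agg}
 4\sum_k\Big(\sum_{l\in\mathcal N_k}\EE I_k\,\EE I_l+\sum_{l\in\mathcal N_k\setminus\{k\}}\EE[I_kI_l]\Big).
\end{equation}

\begin{lemma}\label{lem:mean}
In the setting of Section~\ref{sec:cost} we have
\begin{enumerate}
\item[(a)] $H\ge\kappa\big||X|-|Y|\big|$, and the difference has expectation $\lesssim R^2\log\lambda+\eps^2R^4$;
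\item[(b)] $h(s,s)\lesssim R^2\log\lambda+\kappa R$ and $h(s,t)\le h(s,s)+\kappa\eps R^2$;
\item[(c)] $h(0,1)\gtrsim\eps R^2\min\{\kappa,\eps R^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
At least $\big||X|-|Y|\big|$ points are unmatched. For the upper bounds, recall that two independent samples of $k$ uniform points in the unit square have a perfect matching with expected total squared length $O(\log(k+1))$; see \citet{akt84} and \citet{ast19}. Given the counts, represent $X$ and $Y$ as images of uniform samples on $W$ under the maps $\phi_\mu,\phi_\nu$ that invert first the marginal and then the conditional distribution function. By the bounds on $\mu,\nu$ and their gradients, these maps have bounded Lipschitz constants and move points by $O(\eps R)$. Matching the first $\min\{|X|,|Y|\}$ points of the two uniform samples optimally gives
\[
 \EE\big(H-\kappa\big||X|-|Y|\big|\big)\lesssim R^2\log\lambda+R^2\|\phi_\mu-\phi_\nu\|_\infty^2.
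\]
This proves (a) and the first part of (b). The second part follows from \eqref{eq:russo} and (P1).

For (c), let $\psi$ have Lipschitz constant $c$ and satisfy $|\psi|\le\kappa$. Since $\psi(y)-\psi(x)\le|x-y|^2+c^2/4$,
\[
 H\ge\sum_{y\in Y}\psi(y)-\sum_{x\in X}\psi(x)-c^2|X|/4.
\]
With $\psi=\beta g_R$ and $0<\beta\le\kappa$ this gives $h(0,1)\ge\beta\eps R^2\int g^2-\beta^2\|\nabla g\|_\infty^2/4$. Take for $\beta$ a small constant multiple of $\min\{\kappa,\eps R^2\}$.
\end{proof}

\begin{lemma}\label{lem:ties}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] If $d_{ij}=\gamma_0(Z_i+Z_j)+\sigma_0Z_{ij}$ with $(\gamma_0,\sigma_0)\ne(0,0)$, or if $d_{ij}=|Z_i-Z_j|^{1/2}$, then almost surely the values $L(S)$ in \eqref{eq:stats} have positive denominators and are distinct.
\item[(b)] If $\lambda d_{ij}^2=|Z_i-Z_j|$, then almost surely no value of $\Sigma$ is taken by more than $2^{n-1}$ splits.
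\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S\ne S'$. For $d_{ij}=z_i+z_j$, the statistic $L(S)$ is a constant multiple of the squared two-sample $t$-statistic of the $z_i$. For a given pooled sample it increases strictly with the absolute difference of the two group sums. So $L(S)\ne L(S')$ for almost all $z$, which settles the case $\sigma_0=0$. It also shows that $L(S)-L(S')$ is a nonzero rational function of $(d_{ij})$. If $\sigma_0\neq0$, the array has a density, and the claim follows.

Now let $d_{ij}=|z_i-z_j|^{1/2}$. On each region where the $z_i$ have a fixed strict order, the denominators are positive and $L(S)-L(S')$ is real analytic. We have to show that it is not identically zero there. Since $S\ne S'$, some pair $e$ of neighbors in the order lies within a half of one split, say the first half of $S$, and is separated by the other split. Consider a point $z$ at which only the two coordinates in $e$ coincide. Moving them $u^2$ apart gives $d_e=u$ and changes all other distances, and hence $L(S')$, by $O(u^2)$. Write $L(S)=\Delta^2/Q$ with $\Delta=\bar d_1-\bar d_2$. At $d_e=0$,
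\[
 \frac{\partial L(S)}{\partial d_e}=\frac{2\Delta}{Q^2}\Big(Q\Big/\binom n2+\Delta\,\bar d_1\Big).
\]
Choose $z$ so that an extreme coordinate outside $e$ is at a large distance $w$ from the others, which stay fixed. Then $|\Delta|\asymp\sqrt w$, and the denominators of both splits are of order $w$. If this coordinate belongs to the first half of $S$, then $\Delta>0$. Otherwise $\bar d_1$ is bounded. In both cases the derivative is nonzero for large $w$. Thus $L(S)-L(S')$ has a nonzero term linear in $u$.

(b) Order the $Z_i$. Among the $j$ smallest, let $w_j$ be the number in the first half of $S$ minus the number in the second half. Counting the within-group pairs that span each gap gives
\[
 \Sigma(S)=\sum_{j=1}^{2n-1}\big(Z_{(j+1)}-Z_{(j)}\big)\Big(nj-\frac{j^2+w_j^2}{2}\Big).
\]
Given the order, the gaps have a joint density. So almost surely two splits tie only if they have the same sequence $(|w_j|)$. The walk $(w_j)$ has at most $n$ excursions from zero, and each has two possible signs. Reversing all signs gives the same split, which leaves at most $2^{n-1}$ splits.
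\end{proof}

\end{document}
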